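# Cartesian products in the algebra of data sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches of individual sets make it possible to estimate the weighted cardinality of any expression built from unions, intersections and differences. We show that the Cartesian product can be added to these operations without making the number of stored elements depend on the number of sets, their sizes or the length of the expression.

Suppose that a fixed expression defines a set $X$ of $k$-tuples, and let $\Omega$ be the set obtained when its intersections and differences are replaced by unions. Assuming fully random hashing, we construct a mergeable one-pass sketch that keeps on average at most $m+O(\sqrt m+k^4\log m)$ elements of each base set. For $m$ above a constant multiple of $k^3$, these sketches determine $|X|$ with mean squared error at most $(1+O(\sqrt k\,m^{-1/6}))\,k|\Omega|^2/m$. In particular, a union of arbitrarily many overlapping products is estimated asymptotically as well as the standard estimator handles a single product. For relative error $\varepsilon\le k^{-2}$, such a union requires $O(k/\varepsilon^2)$ stored elements per set, while every scheme needs $\Omega(k/\varepsilon^2)$ bits.

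We also give a nonnegative, exactly unbiased estimator whose error bound improves when $X$ is a small part of $\Omega$. Both estimators run in polynomial time for fixed $k$.

## 1 INTRODUCTION

### 1.1 Data sketches

Consider a stream in which elements may repeat and each element $a$ has a fixed weight $\lambda(a)>0$. If $A$ is the set of distinct elements, we write $|A|=\sum_{a\in A}\lambda(a)$ for its weighted cardinality. A sketch of $A$ is a short summary that is built in one pass and is not affected by repetitions.

The ExpSketch of Lemiesz [11] estimates $|A|$ from $m$ registers with relative variance $1/(m-2)$. In [12] the same sketches are used for any set $X$ obtained from $A_1,\dots,A_d$ by unions, intersections and differences. The variance is then about
$$|X|\,|\Omega|/m,\qquad\text{where }\ \Omega=A_1\cup\dots\cup A_d. \tag{1}$$
This formula involves neither $d$ nor the length of the expression, so the sketch size can be chosen before any query is known. Theta sketches [7] have the same property for unweighted sets.

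### 1.2 Products of sketched sets

This framework does not cover the Cartesian product, which appears whenever one counts distinct pairs or tuples. For example, the set
$$X=\bigcup_{j=1}^{n}A_j\times B_j \tag{2}$$
is the result of a join followed by a projection. It is also the support of a Boolean matrix product.

The difficulty is that the products may overlap and have very different shapes. Take $X=(A\times\{b\})\cup(\{a\}\times B)$ with $A$ and $B$ large. A sampling rate suited to $A$ and $B$ will usually miss $a$ and $b$, and so see nothing of $X$. If each set has its own rate, then for most elements of a small set we cannot tell whether they belong to a large one. These overlaps cannot be ignored, because many small products together may cover a large one.

Earlier solutions avoid this difficulty in one of three ways.

- The methods of [10, 13] use sampling and membership access to the original sets.
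- The methods of [4, 14] sketch one factor of each product in (2) and use the other in full. The protocol of [15] adds a round of interaction.
- The methods of [1, 8] summarize both factors, but their space depends on the sizes of the sets. For the example above, the sample size prescribed in [1] is linear in the input.

We know of no earlier bound on the sketch size that is independent of both the number of sets and their sizes, even for (2).

### 1.3 Our contribution

Fix finite universes $U_1,\dots,U_k$, one for each *position* of a tuple. The weight of a tuple is the product of the weights of its coordinates. A *base set* is a subset of one universe. An *expression* applies $\cup,\cap,\setminus$ to relations on the same positions and $\times$ to relations on disjoint positions. Its value is a set $X\subseteq U_1\times\dots\times U_k$. Its *envelope* $\Omega$ is the value obtained when every $\cap$ and $\setminus$ is replaced by $\cup$. For $k=1$ this is the set $\Omega$ in (1). If only $\cup$ and $\times$ occur, then $\Omega=X$.

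Our sketch keeps on average at most $m+O(\sqrt m+k^4\log m)$ elements of a base set. We prove three results.

First, for $m\ge Ck^3$ the sketches give an estimate of $|X|$ with mean squared error at most
$$\bigl(1+O(\sqrt k\,m^{-1/6})\bigr)\,\frac km\,|\Omega|^2$$
(Theorem 5.1). For comparison, multiplying $k$ ExpSketch estimates to measure one product gives relative variance $(1+\frac1{m-2})^k-1\approx k/m$.

Second, relative error $\varepsilon\le1/4$ for expressions in $\cup$ and $\times$ requires $\Omega(k/\varepsilon^2)$ bits per set, provided the universes are large enough (Theorem 5.2). Hence for $\varepsilon\le k^{-2}$ our sketch size is optimal up to a constant times the length of one stored element.

Third, the same sketches admit a nonnegative unbiased estimator with mean absolute error
$$O\Bigl(k\sqrt{|X|\,|\Omega|/m}+k^3|\Omega|/m\Bigr)$$
(Theorem 6.1). This is the counterpart of (1).

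As in [12], hash values are treated as independent random variables, the expression does not depend on them, and the estimator reads the sketches of the base sets. A set used at several positions is sketched independently for each of them. The query time is polynomial for fixed $k$ but exponential in $k$.

We borrow several ideas. Threshold samples are used as in [7], and independent sampling of positions as in [1]. Estimation from an order statistic goes back to [2, 4]. Correlated estimates are added by Minkowski's inequality as in [6], and rough estimates guide finer ones as in [15]. The telescoping sum in Section 5 is a form of Cohen's $L^*$ estimator [5], and Section 6 uses Horvitz–Thompson weights [9]. The new ingredients are two stopping rules, both based on Lemma 3.2, which keep the error from multiplying by a constant at each position.

Throughout, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $C$ denotes an absolute constant that may change between occurrences.

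## 2 SKETCHING ALGORITHM

A sketch consists of independent *rows*. Consider a row with parameter $m$, and put $\mu=\lceil\sqrt m\rceil+10$. Hashing assigns to each element $a$ variables $E_{a,1},\dots,E_{a,\mu}\sim Exp(\lambda(a))$ and a Poisson process of rate $\lambda(a)$ on $(0,\infty)$. We call the points of this process the *arrivals* of $a$. All these objects are independent across elements, rows and positions. Almost surely, no two arrivals coincide.

**Algorithm 1** Row$(A,m)$

**Initialization:**

1. $\mathbf M_1,\dots,\mathbf M_\mu\leftarrow\infty$ and $\mathbf S\leftarrow\emptyset$

**For each stream element $a$:**

2. $\mathbf M_i\leftarrow\min\{\mathbf M_i,E_{a,i}\}$ for $i=1,\dots,\mu$
3. $\theta\leftarrow m\,(\mathbf M_1+\dots+\mathbf M_\mu)/(\mu-1)$
4. insert into $\mathbf S$ the arrivals of $a$ that are at most $\theta$
5. delete from $\mathbf S$ all values above $\theta$

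The registers form an ExpSketch, and the *threshold* $\theta(A)$ is $m$ divided by its estimate of $|A|$. Let $\xi_q$ denote $q-1$ divided by a Gamma$(q,1)$ variable. Then $\mathbb E\xi_q=1$ and $\mathrm{Var}\,\xi_q=1/(q-2)$. Moreover, $\|\xi_\mu\|_6\le(\mu-1)/(\mu-6)\le2$. For nonempty sets we have
$$A\subseteq B\ \Rightarrow\ \theta(A)\ge\theta(B),\qquad\qquad \frac1{\theta(A)}\overset{d}{=}\frac{|A|}{m}\,\xi_\mu. \tag{3}$$

The list $\mathbf S$ holds exactly the arrivals of $A$ up to $\theta(A)$. Its expected length is $m\mu/(\mu-1)=m+O(\sqrt m)$. To obtain the row of a union, we take minima of the registers, unite the lists and apply lines 3 and 5. Thresholds are independent of arrivals, and they describe what a row can tell us:

> If $t$ is an arrival of $a$ and $t\le\theta(A)$, then $a\in A$ if and only if $t$ is on the list of $A$.

Let $\nu_l(a,\tau)$ be the number of arrivals of $a\in U_l$ in $(0,\tau]$. Then
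$$\mathbb E\,\frac{\nu_l(a,\tau)}{\tau}=\lambda(a),\qquad \mathrm{Cov}\Bigl[\frac{\nu_l(a,\tau)}{\tau},\frac{\nu_l(a,\tau')}{\tau'}\Bigr]=\frac{\lambda(a)}{\max\{\tau,\tau'\}}. \tag{4}$$

The complete sketch has one *main row* with parameter $m\ge3$ and $2kL$ *auxiliary rows* with parameter $m_0$. Here $L$ is the least odd integer with $L\ge5\ln m$, and
$$s=400k+2,\qquad g=40ks,\qquad m_0=80kg=O(k^3). \tag{5}$$
The expected number of stored values is $m+O(\sqrt m+k^4\log m)$. Each value can be recomputed from the element that produced it, so it suffices to store those elements with their weights.

## 3 EXPRESSIONS AND BOXES

### 3.1 Reduction to boxes

A *box* is a product $B_j=A_{j1}\times\dots\times A_{jk}$ of nonempty base sets.

**Lemma 3.1.** *For every expression there are boxes $B_1,\dots,B_n$ and a function $f$ from subsets of $[n]$ to $\{0,1\}$, with $f(\emptyset)=0$, such that*
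$$\Omega=B_1\cup\dots\cup B_n,\qquad X=\{x: f(\{j:x\in B_j\})=1\}.$$

*Proof.* We use induction on the expression. A nonempty base set gives one box, and an empty one gives none. For $\cup,\cap,\setminus$ we unite the two families of boxes and combine the two functions by the corresponding connective. For $\times$ we take all products of a box from the first family with a box from the second. If a tuple lies in at least one such product, the products containing it determine which boxes contain each of its two parts. They therefore determine whether it is in $X$. A tuple lying in no product is not in $X$. □

With $d$ base sets there are at most $d^k$ boxes, and $f$ can be evaluated by following this induction. For a *family* $J\subseteq[n]$ and $0\le l\le k$, define
$$T_l(J)=\bigcup_{j\in J}A_{j,l+1}\times\dots\times A_{jk},\qquad F_l(J)=|T_l(J)|.$$
Let $G_l(J)$ be the weight of those $y\in T_l(J)$ for which $f(\{j\in J:y\in T_l(\{j\})\})=1$. The empty tuple has weight one, so $F_k(J)=[\![J\neq\emptyset]\!]$ and $G_k(J)=f(J)$. At the other end, $F_0([n])=|\Omega|$ and $G_0([n])=|X|$.

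The function $F_l$ is monotone and subadditive, $0\le G_l\le F_l$, and
$$|G_l(J)-G_l(J')|\le F_l(J\setminus J')\qquad\text{for }J'\subseteq J. \tag{6}$$

### 3.2 Boxes hidden by the threshold

Fix a row with parameter $m$, a position $l\ge1$ and a nonempty family $J$. The following notation is used in the rest of the paper. For $a\in U_l$, put
$$V(a)=\{j\in J:a\in A_{jl}\},\qquad V(a,\tau)=\{j\in V(a):\theta(A_{jl})\ge\tau\}.$$
An arrival $t$ of $a$ reveals $V(a,\tau)$ for every $\tau\ge t$. We write $F=F_{l-1}(J)$ and $F_a=F_l(V(a))$, and sums over $a$ are restricted to $F_a>0$. Then
$$F=\sum_a\lambda(a)F_a,\qquad G_{l-1}(J)=\sum_a\lambda(a)\,G_l(V(a)). \tag{7}$$
Let $\theta_1>\dots>\theta_h$ be the distinct values of $\theta(A_{jl})$ for $j\in J$. Put $V_i(a)=V(a,\theta_i)$ and $V_0(a)=\emptyset$. Finally, for $y\in T_l(J)$ let $\Phi_y=\{a:(a,y)\in T_{l-1}(J)\}$, and define
$$\Gamma=\sum_{y\in T_l(J)}\frac{\lambda(y)}{\theta(\Phi_y)}.$$

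The next lemma says that boxes which are long at position $l$ are jointly thin at the later positions, however many of them there are.

**Lemma 3.2.** *If $j\in J$ and $y\in T_l(\{j\})$, then $\theta(A_{jl})\ge\theta(\Phi_y)$. For every $\tau>0$,*
$$F_l\bigl(\{j\in J:\theta(A_{jl})\le\tau\}\bigr)\le\tau\,\Gamma. \tag{8}$$
*Moreover, $\|\Gamma\|_6\le2F/m$ and $\Pr[\Gamma>2F/m]\le1/\sqrt m$.*

*Proof.* The first claim follows from $A_{jl}\subseteq\Phi_y$ and (3). Hence every $y$ counted on the left of (8) satisfies $1\le\tau/\theta(\Phi_y)$, which gives (8).

We have $\sum_y\lambda(y)|\Phi_y|=F$. Minkowski's inequality and (3) therefore give $\|\Gamma\|_6\le2F/m$ and $\|\Gamma-F/m\|_2\le(F/m)/\sqrt{\mu-2}$. The last claim follows from Chebyshev's inequality. □

## 4 PILOT ESTIMATES

Both final estimators need rough values of $F_l(J)$. We call an estimate *accurate on $J$* if it lies in $[F_l(J)/2,\,2F_l(J)]$.

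Fix one auxiliary row at each position, and set $N_k=F_k$. To compute $N_{l-1}(J)$, take every arrival $t$ stored for some $A_{jl}$ with $j\in J$. Give it the key $t/N_l(V(a,t))$, where $a$ is its owner. Here $V(a,t)$ is simply the family of those $j\in J$ whose list contains $t$. Let $N_{l-1}(J)$ be $s-1$ divided by the $s$-th smallest key, or zero if fewer than $s$ keys are finite.

For each $l<k$, let $P_l$ and $Q_l$ be medians of $L$ copies of $N_l$. All $2k$ medians use separate auxiliary rows. Put $P_k=Q_k=F_k$. We call these functions *pilots*.

**Lemma 4.1.** *Each pilot is monotone in $J$ and vanishes at $\emptyset$. For every fixed $J$, it is accurate on $J$ with probability at least $1-m^{-4}$. Furthermore, $\|P_l(J)\|_4$ and $\|Q_l(J)\|_4$ are at most $CF_l(J)$.*

*Proof.* Enlarging $J$ adds arrivals and, by induction, can only decrease the keys. This proves monotonicity.

Let $u_l$ and $v_l$ be the maxima over nonempty $J$ of
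$$\frac{\|(N_l(J)-F_l(J))_+\|_2}{F_l(J)}\qquad\text{and}\qquad\frac{\|(F_l(J)-N_l(J))_+\|_2}{F_l(J)},$$
respectively. Thus $u_k=v_k=0$.

Suppose that weights $w(a)\ge0$ are independent of the arrivals at position $l$, and let $W=\sum_a\lambda(a)w(a)$. Given the weights, the numbers $t/w(a)$, over all arrivals $t$ of all $a$, form a Poisson process of rate $W$. If $\kappa$ is its $s$-th point, then $(s-1)/\kappa=W\xi_s$ with $\xi_s$ independent of $W$. Hence
$$\|W\xi_s-F\|_2^2=\|W-F\|_2^2+\|W\|_2^2/(s-2). \tag{9}$$

*Upper deviations.* Take $w(a)=\max\{F_a,N_l(V(a))\}$. Every key is at least $t/w(a)$, so $N_{l-1}(J)\le W\xi_s$. By (7), $\|W-F\|_2\le u_lF$. Formula (9) gives $u_{l-1}^2\le u_l^2+(1+u_l)^2/(s-2)$. By induction, $u_l^2\le4k/(s-2)=1/100$ for all $l$.

*Lower deviations.* Take $\sigma_a=gF_a/F$ and $w(a)=\min\{F_a,N_l(V(a,\sigma_a))\}$. The family $V(a,\sigma_a)$ is independent of the function $N_l$. Lemma 3.2, applied with parameter $m_0$, gives
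$$\|F_a-w(a)\|_2\le v_lF_a+\sigma_a\|\Gamma\|_2\le(v_l+2g/m_0)F_a.$$

If $\kappa\le g/F$, the $s$ arrivals with $t/w(a)\le\kappa$ all satisfy $t\le\sigma_a$. They are stored and their keys are at most $t/w(a)$, so $N_{l-1}(J)\ge W\xi_s$. If $\kappa>g/F$, then $W\xi_s<sF/g$. In both cases $N_{l-1}(J)\ge W\xi_s-sF/g$. Since $W\le F$, formula (9) yields
$$v_{l-1}\le\sqrt{v_l^2+\frac1{s-2}}+\frac{2g}{m_0}+\frac sg.$$
By induction and (5), $v_l\le\sqrt{(k-l)/(s-2)}+(k-l)/(20k)\le1/10$.

*Medians.* By Markov's inequality, one copy is inaccurate with probability at most $0.04+0.01$. If each of $L$ independent events has probability at most $p$, then at least half of them occur with probability at most $(4p)^{L/2}$. The median is therefore inaccurate with probability at most $0.2^{L/2}\le m^{-4}$. For $z\ge1$, it exceeds $(1+z)F_l(J)$ with probability at most $(0.04/z^2)^{L/2}\le z^{-5}$. This bounds its fourth moment. □

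From now on, thresholds and arrivals refer to the main row.

## 5 ESTIMATOR WITH OPTIMAL ERROR RATE

### 5.1 Estimator construction

We would like to evaluate (7) by sampling $a$, but an arrival reveals only part of $V(a)$. We therefore write $G_l(V(a))$ as a sum of increments along the chain $V_0(a)\subseteq V_1(a)\subseteq\dots$, and estimate each increment from the arrivals that reveal it.

The increments are themselves estimates, and dividing them by very small thresholds would amplify their errors. So we cut the chain at a threshold of order $rF_a/F$, where $r=m^{1/3}$. By Lemma 3.2, this loses only an $O(r/m)$ fraction of $F_a$.

Formally, put $\widehat G_k=f$ and $\widehat G_l(\emptyset)=0$. For nonempty $J$, let $c(a)$ be the number of indices $i\ge1$ that satisfy both
$$\theta_i\,Q_{l-1}(J)\ge r\,P_l(V_i(a))\qquad\text{and}\qquad\theta_i\,Q_{l-1}(J)\ge Q_l(V_i(a)). \tag{10}$$
By monotonicity, each condition holds on an initial segment of indices. The second condition matters only when some rough estimate fails. Define
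$$Z=\sum_a\sum_{i=1}^{c(a)}\Bigl(\widehat G_l(V_i(a))-\widehat G_l(V_{i-1}(a))\Bigr)\frac{\nu_l(a,\theta_i)}{\theta_i}, \tag{11}$$
and let $\widehat G_{l-1}(J)$ be the point of $[0,2Q_{l-1}(J)]$ nearest to $Z$. The final estimate is $\widehat X=\widehat G_0([n])$.

Formula (11) can be evaluated from the sketches. An arrival $t\le\theta_i$ contributes only if $V_i(a)\ne\emptyset$, and in that case it is stored. It reveals $V_i(a)$ and $V_{i-1}(a)$, and so also whether (10) holds for $i$. The recursion has depth $k$, and its branching is polynomial in the total size of the sketches.

### 5.2 Mean squared error

**Theorem 5.1.** *There are absolute constants $C_0,C_1$ such that for $m\ge C_0k^3$ and every expression of arity $k$,*
$$\mathbb E\bigl(\widehat X-|X|\bigr)^2\le\Bigl(1+C_1\frac{\sqrt k}{m^{1/6}}\Bigr)\frac km\,|\Omega|^2\le\frac{2k}m\,|\Omega|^2.$$

*Proof.* Let $\delta_l$ be the maximum of $\|\widehat G_l(J)-G_l(J)\|_2/F_l(J)$ over nonempty $J$, so that $\delta_k=0$. We fix $l\ge1$ and $J$, and bound $\delta_{l-1}$ in terms of $\delta_l$. We may assume $r\ge8$.

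Three groups of variables are mutually independent:

- the arrivals at position $l$;
- the *outer* variables, namely $P_l$, $Q_{l-1}$ and the thresholds at position $l$;
- the *inner* variables, namely the functions $\widehat G_l$ and $Q_l$.

We always have $0\le\widehat G_l\le2Q_l$.

*Step 1: where the chain is cut.* Let $c^\circ(a)$ be defined by the first condition in (10) alone, so that it depends only on the outer variables. Put $\sigma_a=4rF_a/F$. Let $O_a$ be the event that

- $\Gamma\le F/(8r)$,
- $Q_{l-1}$ is accurate on $J$, and
- $P_l$ is accurate on $V(a)$ and on $V(a,\sigma_a)$.

Let $I_a$ be the event that $O_a$ holds and $Q_l$ is accurate on $V(a)$. Lemmas 3.2 and 4.1 give
$$\Pr[\text{not }I_a]\le(16r/m)^6+4m^{-4}\le Cm^{-4}. \tag{12}$$

Assume $O_a$. Every $\theta_i\ge\sigma_a$ satisfies the first condition in (10). By (8), $F_l(V(a,\sigma_a))\ge F_a-\sigma_a\Gamma\ge F_a/2$. Omitting the argument $a$ from $c$, $c^\circ$ and $V_i$, we obtain
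$$V_{c^\circ}\supseteq V(a,\sigma_a),\qquad \theta_{c^\circ}Q_{l-1}(J)\ge\frac{rF_a}4,\qquad\theta_{c^\circ}\ge\frac{rF_a}{8F}. \tag{13}$$
On $I_a$ we also have $Q_l(V_i)\le2F_a\le rF_a/4$ for all $i$, and therefore $c=c^\circ$.

*Step 2: the conditional mean.* Condition on the inner and outer variables. By (4), the mean of $Z$ is $M=\sum_a\lambda(a)\widehat G_l(V_c)$. The error of one term has three sources.

- Since $V_{c^\circ}$ is independent of $\widehat G_l$, we have $\|\widehat G_l(V_{c^\circ})-G_l(V_{c^\circ})\|_2\le\delta_lF_a$.
- On $I_a$, formulas (6), (8) and (13) give $|G_l(V_{c^\circ})-G_l(V(a))|\le\sigma_a\Gamma$, and $\|\sigma_a\Gamma\|_2\le8rF_a/m$.
- Outside $I_a$, the error $|\widehat G_l(V_c)-G_l(V(a))|$ is at most $2Q_l(V(a))+F_a$. By (12), Lemma 4.1 and Hölder's inequality, this part has norm at most $CF_a/m$.

Summing over $a$ with the help of (7), we get
$$\|M-G_{l-1}(J)\|_2\le(\delta_l+Cr/m)\,F. \tag{14}$$

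*Step 3: the conditional variance.* We have
$$\frac1{\max\{\theta_i,\theta_{i'}\}}=\int_0^\infty[\![\tau>\theta_i]\!]\,[\![\tau>\theta_{i'}]\!]\,\frac{d\tau}{\tau^2}.$$
Hence (4) and telescoping show that the conditional variance of $Z$ equals
$$\mathcal V=\sum_a\lambda(a)\int_{\theta_c}^\infty\Bigl(\widehat G_l(V_c)-\widehat G_l(V(a,\tau))\Bigr)^2\frac{d\tau}{\tau^2}, \tag{15}$$
where terms with $c=0$ vanish.

By the second condition in (10), each integral is at most $4Q_l(V_c)^2/\theta_c\le4Q_l(V(a))\,Q_{l-1}(J)$. By (12) and Hölder's inequality, the terms for which $I_a$ fails contribute at most $CF^2/m^2$ to $\mathbb E\mathcal V$.

For the other terms we use the triangle inequality in the norm
$$\|\varphi\|_*^2=\mathbb E\sum_a\lambda(a)\int_0^\infty\varphi(a,\tau)^2\,\frac{d\tau}{\tau^2},$$
splitting $\widehat G_l$ into $G_l$ and $\widehat G_l-G_l$.

For $\tau>\theta_c$, formula (6) and the first claim of Lemma 3.2 give
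$$|G_l(V_c)-G_l(V(a,\tau))|\le\sum_y\lambda(y)\,[\![a\in\Phi_y]\!]\,[\![\tau>\theta(\Phi_y)]\!].$$
The product of brackets has squared norm $|\Phi_y|\,\mathbb E[1/\theta(\Phi_y)]=|\Phi_y|^2/m$. Thus the part coming from $G_l$ has norm at most $F/\sqrt m$.

In the part coming from $\widehat G_l-G_l$, replace $c$ by $c^\circ$, enlarge $I_a$ to $O_a$ and condition on the outer variables. By (13), its squared norm is at most
$$\sum_a\lambda(a)\,(2\delta_lF_a)^2\,\frac{8F}{rF_a}=\frac{32\,\delta_l^2F^2}{r}.$$
Altogether,
$$\mathbb E\mathcal V\le\Bigl(\frac1{\sqrt m}+\frac{6\delta_l}{\sqrt r}\Bigr)^2F^2+\frac{CF^2}{m^2}. \tag{16}$$

*Step 4: the recursion.* If $Q_{l-1}(J)\ge F/2$, the interval $[0,2Q_{l-1}(J)]$ contains $G_{l-1}(J)$, so moving $Z$ into it cannot increase the error. Otherwise the error is at most $F$, and this case has probability at most $m^{-4}$. From (14) and (16),
$$\delta_{l-1}^2\le\Bigl(\delta_l+\frac{Cr}m\Bigr)^2+\Bigl(\frac1{\sqrt m}+\frac{6\delta_l}{\sqrt r}\Bigr)^2+\frac C{m^2}.$$

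Put $\omega=\sqrt k\,m^{-1/6}$. If $\omega\le1$ and $\delta_l^2\le2k/m$, the right side is at most $\delta_l^2+(1+C_1\omega)/m$ for an absolute constant $C_1\ge1$. Choose $C_0\ge512$ so that $m\ge C_0k^3$ implies $C_1\omega\le1$. Induction then gives $\delta_l^2\le(k-l)(1+C_1\omega)/m$, and the case $l=0$ is the theorem. □

If only $\cup$ and $\times$ occur, then $X=\Omega$. By Chebyshev's inequality, $m=\lceil\max\{C_0k^3,\,6k/\varepsilon^2\}\rceil$ gives relative error at most $\varepsilon$ with probability at least $2/3$. For $\varepsilon\le1/4$, the expected number of stored elements is
$$O\bigl(k/\varepsilon^2+k^4\log(k/\varepsilon)\bigr), \tag{17}$$
which is $O(k/\varepsilon^2)$ when $\varepsilon\le k^{-2}$.

### 5.3 Lower bound

**Theorem 5.2.** *Let $0<\varepsilon\le1/4$, let all weights equal one, and let each universe have at least $k^2/\varepsilon^2$ elements. Suppose that a scheme with shared randomness encodes each base set separately in at most $b$ bits. Suppose also that, for all inputs, it estimates $|(A_1\cup A_1')\times\dots\times(A_k\cup A_k')|$ within a factor $1\pm\varepsilon$ with probability at least $2/3$. Then $b=\Omega(k/\varepsilon^2)$.*

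*Proof.* We use the Gap-Hamming theorem [3]. Two parties hold $u,v\in\{0,1\}^q$, whose Hamming distance $\Delta$ is either at most $q/2-\sqrt q$ or at least $q/2+\sqrt q$. Deciding which case holds with probability $2/3$ requires $\Omega(q)$ bits of communication, even with shared randomness.

Take $q=\lfloor k^2/(9\varepsilon^2)\rfloor$. At every position, let $A_l=\{(i,u_i):i\le q\}$ and $A_l'=\{(i,v_i):i\le q\}$. The product has $(q+\Delta)^k$ elements. Its sizes in the two cases differ by a factor of at least
$$(1+1/\sqrt q)^k\ge1+3\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$
The first party can therefore solve the problem by sending its $k$ encodings, so $kb=\Omega(k^2/\varepsilon^2)$. □

## 6 UNBIASED ESTIMATOR

### 6.1 Estimator construction

The bound in Theorem 5.1 does not improve when $X$ is much smaller than $\Omega$. Our second estimator counts a tuple only after finding every box that contains it, so tuples outside $X$ contribute nothing.

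Algorithm 2 finds these boxes while avoiding tests of sets with small thresholds. Its forward pass leaves a thin family of boxes untested at each position. Its backward pass tests only those that turn out to matter.

**Algorithm 2** Locate$(x_1,\dots,x_k)$

**Forward pass:** set $J_0\leftarrow[n]$, and for $l=1,\dots,k$, with the notation of Section 3.2 for $J=J_{l-1}$:

1. put $H_i=\{j\in J:\theta(A_{jl})<\theta_i\}$
2. for $i=1,2,\dots$, find $V_i=V_i(x_l)$ by testing whether $x_l\in A_{jl}$ for the $j\in J$ with $\theta(A_{jl})=\theta_i$
3. stop at the first index $c$ with $P_l(H_c)\le P_l(V_c)/(4k)$
4. set $J_l\leftarrow V_c\cup H_c$, and return $\emptyset$ if $J_l$ is empty

**Backward pass:** set $D_k\leftarrow J_k$, and for $l=k,\dots,1$:

5. set $D_{l-1}\leftarrow\{j\in D_l:x_l\in A_{jl}\}$

**Return** $D_0$.

The index $c$ exists because $H_h=\emptyset$. The forward pass never discards a box that contains $x$, and the backward pass checks every coordinate. Hence $D_0=\{j:x\in B_j\}$.

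For $x\in\Omega$, let $\tau_l(x)$ be the smallest threshold of a set tested at position $l$. Define
$$Y=\sum_{x\in X}\ \prod_{l=1}^k\frac{\nu_l(x_l,\tau_l(x))}{\tau_l(x)}. \tag{18}$$

To compute $Y$, run Algorithm 2 on every tuple $(t_1,\dots,t_k)$ of stored arrivals, and answer its tests from the lists. Abandon the run if at some position $l$ it tests a set whose threshold is below $t_l$. For $x\in\Omega$, a tuple of its arrivals is stored and its run is completed exactly when $t_l\le\tau_l(x)$ for all $l$. Each completed run with $f(D_0)=1$ contributes $1/(\tau_1\cdots\tau_k)$.

### 6.2 Mean absolute error

**Theorem 6.1.** *For $m\ge3$ and every expression of arity $k$, we have $Y\ge0$, $\mathbb E Y=|X|$, and*
$$\mathbb E\bigl|Y-|X|\bigr|\le23\,k\sqrt{\frac{|X|\,|\Omega|}m}+200\,k^3\,\frac{|\Omega|}m.$$

*Proof.* The numbers $\tau_l(x)$ depend only on thresholds and pilots. Given these, the term of $x$ in (18) has mean $\lambda(x)$ by (4). This proves unbiasedness.

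*Step 1: regular prefixes.* Step $l$ of the forward pass depends only on the prefix $x_{\le l}$. For a prefix of a tuple in $\Omega$, call this step *regular* if
$$\Gamma\le\frac{2F}m,\qquad F_l(J_l)\le\Bigl(1+\frac1k\Bigr)F_{x_l},\qquad\frac{F_l(J_l)}{\theta_c}\le17k\,\Gamma. \tag{19}$$
We claim that each step is irregular with probability at most $5/\sqrt m$.

Condition on $J=J_{l-1}$, which is independent of $P_l$ and of the thresholds at position $l$. By Lemma 3.2, the first inequality fails with probability at most $1/\sqrt m$.

Put $H_0=J$. The ratios $\varrho_i=F_l(H_i)/F_l(V_i)$ are nonincreasing, with $\varrho_0=\infty$ and $\varrho_h=0$. Let $i'$ be the last index with $\varrho_i>1/k$, and let $i''$ be the first with $\varrho_i\le1/(16k)$. With probability at least $1-4m^{-4}$, the pilot $P_l$ is accurate on $H_{i'},V_{i'},H_{i''},V_{i''}$. The stopping condition then fails at $i'$ and holds at $i''$, so monotonicity gives $i'<c\le i''$.

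From $\varrho_c\le1/k$ we get the second inequality in (19). From $\varrho_{c-1}>1/(16k)$, the inclusion $J_l\subseteq V_{c-1}\cup H_{c-1}$ and (8), we get
$$F_l(J_l)\le(16k+1)\,F_l(H_{c-1})\le17k\,\theta_c\,\Gamma.$$
This proves the claim.

Call a prefix of a tuple in $\Omega$ regular if all its steps are regular. Put $p_l(x_{\le l})=F_l(J_l)/F_{l-1}(J_{l-1})$ for regular prefixes, and $p_l=0$ for all other prefixes. By (7) and (19),
$$\sum_{x_l}\lambda(x_l)\,p_l(x_{\le l})\le1+\frac1k. \tag{20}$$

Suppose that $x_{\le l}$ is regular and $x=(x_{\le l},y)\in\Omega$. Then $y\in T_l(J_l)$. Every $j\in D_l$ satisfies $y\in T_l(\{j\})$, so Lemma 3.2 gives $1/\tau_l(x)\le1/\theta_c+1/\theta(\Phi_y)$. Since $F=|\Omega|\,p_1\cdots p_{l-1}$, it follows that
$$\sum_{y:\,(x_{\le l},y)\in\Omega}\frac{\lambda(y)}{\tau_l(x_{\le l},y)}\le\frac{F_l(J_l)}{\theta_c}+\Gamma\le\frac{36k}m\,|\Omega|\,p_1\cdots p_{l-1}. \tag{21}$$

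*Step 2: bad tuples.* Call $x\in X$ *good* if it is regular and $\tau_l(x)\ge kp_l(x_{\le l})$ for every $l$. Call it *bad* otherwise.

For a fixed $l$, the indicator of $\tau_l<kp_l$ is at most $kp_l/\tau_l$. By (21) and (20), the regular tuples with this property have total weight at most
$$\frac{36k^2}m|\Omega|\sum_{x_{\le l}}\prod_{i\le l}\lambda(x_i)\,p_i\le\frac{36e\,k^2}m|\Omega|.$$
The expected weight of all bad tuples is therefore at most
$$\beta=\frac{5k|X|}{\sqrt m}+\frac{100k^3|\Omega|}m.$$
Their part of (18) is nonnegative, and its conditional mean is their weight. It thus contributes at most $2\beta$ to the mean absolute error.

*Step 3: good tuples.* Condition on thresholds and pilots, and let $Y'$ be the part of (18) coming from good tuples. Expanding the covariances position by position with (4), we obtain
$$\mathrm{Var}\,Y'\le\sum_{\emptyset\ne S\subseteq[k]}\ \sum_{x\text{ good}}\lambda(x)\sum_{\substack{z\text{ good}\\ z_S=x_S}}\ \prod_{i\notin S}\lambda(z_i)\prod_{i\in S}\frac1{\tau_i(z)}.$$

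Fix $S$ and $x$, and let $l=\max S$. For $i\in S\setminus\{l\}$, use $1/\tau_i(z)\le1/(kp_i(z_{\le i}))$. Then sum over $z_{l+1},\dots,z_k$ by (21). The factors $p_i$ with $i\in S\setminus\{l\}$ cancel, so the innermost sum is at most
$$\frac{36k^{2-|S|}}m|\Omega|\sum_{(z_i)_{i<l,\ i\notin S}}\ \prod_{i<l,\ i\notin S}\lambda(z_i)\,p_i(z_{\le i})\le\frac{36e\,k^{2-|S|}}m|\Omega|.$$
In the last inequality we applied (20) to the free coordinates, starting from the largest index.

Since $\sum_{S\ne\emptyset}k^{-|S|}\le e-1$ and $36e(e-1)<169$, we have $\mathrm{Var}\,Y'\le169k^2|X||\Omega|/m$. The total mean absolute error is at most $13k\sqrt{|X||\Omega|/m}+2\beta$. The theorem follows because $|X|\le|\Omega|$. □

Consequently, if $|X|\ge\rho|\Omega|$, then $m=O\bigl(k^2/(\varepsilon^2\rho)+k^3/(\varepsilon\rho)\bigr)$ gives relative error at most $\varepsilon$ with probability at least $2/3$. For fixed $k$, this is the order that (1) gives for expressions without products.

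## 7 DISTINCT RESULTS OF JOINS

Let $R_1(y,x_1),\dots,R_k(y,x_k)$ be relations observed in separate streams, each with at most $n$ values of the join key $y$. Writing $R_l[y]=\{x_l:(y,x_l)\in R_l\}$, we have
$$\pi_{x_1,\dots,x_k}(R_1\bowtie\dots\bowtie R_k)=\bigcup_yR_1[y]\times\dots\times R_k[y].$$
Keeping one sketch per key and applying (17) gives the following.

**Corollary 7.1.** *For $0<\varepsilon\le1/4$, each relation can be summarized separately, in one pass and with shared hash functions, by an expected $O\bigl(n(k/\varepsilon^2+k^4\log(k/\varepsilon))\bigr)$ of its tuples. From these summaries, the number of distinct results can be estimated within a factor $1\pm\varepsilon$ with probability at least $2/3$.*

For $k=2$ this estimates the support of a Boolean matrix product with inner dimension $n$ from $O(n/\varepsilon^2)$ entries of each factor. The one-way protocol of [14] sends $\widetilde O(n/\varepsilon^2)$ bits, but its receiver holds one of the matrices in full.

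## 8 CONCLUSIONS

We have extended the framework of [12] to Cartesian products of sketched sets, under the same hashing assumption.

**Contribution 1:** An estimator for every expression of arity $k$ with mean squared error at most $(1+o(1))\,k|\Omega|^2/m$ as $m/k^3\to\infty$. The bound is uniform in the number of sets, their sizes and the number of operations.

**Contribution 2:** A lower bound of $\Omega(k/\varepsilon^2)$ bits per set. For expressions in $\cup$ and $\times$ and $\varepsilon\le\min\{1/4,k^{-2}\}$, it matches our sketch size up to a constant times the length of a stored element.

**Contribution 3:** A nonnegative unbiased estimator whose mean absolute error has leading term $O(k\sqrt{|X||\Omega|/m})$.

Our results are theoretical, and the constants in the auxiliary rows are large. We leave open whether the term $k^4\log m$ can be removed, whether the factor $k$ in Theorem 6.1 can be lowered to $\sqrt k$, and whether the query time can be made polynomial in $k$.
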